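\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,enumerate,fullpage}
\usepackage[sort,compress]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{{\it Proof :~}}{\hfill$\diamondsuit$\\}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{arg\,min}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\eps{\varepsilon}
\def\ap{\alpha_{\mathrm p}}
\def\af{\alpha_{\mathrm f}}
\def\aLM{\alpha_{\mathrm{LM}}}

\begin{document}

\title{When one gain per mode is enough: co-design of min-jumping rules for switched linear systems under fast aperiodic sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

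\begin{abstract}
The joint design of a switching rule and of one static state-feedback gain per mode is studied for switched linear systems without state jumps. The measurements are aperiodic, and the same gains must work for all sufficiently fast sampling sequences. It is proved that every decay rate can be achieved if and only if the system is controllable and a Hautus-type index $\mu$ does not exceed the total number of independent inputs of the modes. The same criterion holds with continuous measurements. If the system is controllable and mode $i$ has $m_i$ independent inputs and $g_i$ gains, the criterion becomes $\sum_ig_im_i\ge\mu$, which gives the exact number of gains needed. The proof isolates a part of the dynamics that no gain can modify and shows that the remainder can be made arbitrarily fast. The best rate certified by Lyapunov-Metzler conditions equals the best periodic switching rate of this fixed part, provided that the Metzler weights may depend on the sampling interval and the number of Lyapunov matrices is free.
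\end{abstract}

\section{Introduction}

A switched control system can be acted upon through its input and through the choice of its mode. The simplest controller that uses both attaches a linear gain to each mode and lets a rule select the mode. With a single mode, the capabilities of this controller are classical: every decay rate can be reached exactly when the system is controllable, and this is decided by a rank test \cite{Wonham,Hautus}.

With several modes, a standard choice is to select the mode that minimizes a family of quadratic forms, which are computed from Lyapunov-Metzler inequalities \cite{GC1,GC2}. Briat \cite{Briat} obtained conditions for co-designing such a \emph{min-jumping rule} and sampled-data gains when the measurements arrive at unpredictable times. The number of gains there is determined by the number of modes. The conditions are only sufficient for stabilizability, and the use of Metzler weights depending on the sampling interval is suggested as a possible refinement. When the conditions fail, one cannot tell whether the cause is the weights, the sampling range, the Lyapunov-Metzler approach or the structure of the controller.

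The last possibility leads to an older question. Controllability of switched linear systems has a complete geometric characterization \cite{SGL,XW03}, and its relation to stabilizability by piecewise linear feedback is a central problem in \cite{SG,SGsurvey}. Results are available for special classes, such as planar systems, systems whose mode-wise controllable subspaces span the state space \cite{SG} and third-order systems \cite{Sun20}; see also \cite{AR,CM}. The general constructions, in continuous or discrete time, let the gain vary along the switching path, so that one mode may use many gains \cite{XW09,ZAHV,FT,ZS}. The recent characterizations in \cite{ADG,PAG} concern a different problem, in which the switching signal is arbitrary. To the best of our knowledge, no algebraic necessary and sufficient condition is available in general dimension when the switching rule is designed and the number of gains is prescribed.

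Our aim is to give such a condition. We consider systems without state jumps, memoryless gains and either continuous or sufficiently fast aperiodic measurements. We prove that one gain per mode achieves every decay rate if and only if the system is controllable and passes a second rank test, in which the scalar of the Hautus test is replaced by a tuple of matrices (Theorems \ref{th:hautus} and \ref{th:main}). For controllable systems, the same test gives the exact number of gains needed (Corollary \ref{cor:count}). For every system, we identify a \emph{fixed part}, analogous to the fixed modes of decentralized control \cite{WD}. It determines the best rate that Lyapunov-Metzler conditions can certify when the weights depend on the sampling interval and any number of Lyapunov matrices is allowed. For controllable systems we also characterize the best rate over all causal rules.

The main step is Theorem \ref{th:rankone}: if the modes have no common invariant subspace over $\C$, then a rank-one feedback along any prescribed input direction, in any single mode, yields arbitrarily fast decay under periodic switching. Its proof uses the idea of Bochi and Morris \cite{BM} of inserting a well-chosen factor between two copies of a long product in order to equalize its growth rates. In \cite{BM} this factor is obtained by perturbing the matrices freely. Here it has to be produced by the closed loop itself. The passage to sampled measurements follows known lines \cite{LZ,FGJ}, and is proved in the form that we need.\\

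\noindent\textbf{Notations.} We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean vector and matrix norms, $\rho$ for the spectral radius, $\wedge^j$ for the $j$th exterior power and $\mathfrak{sl}_n$ for the traceless matrices. A \emph{tuple} is a list $F=(F_1,\ldots,F_N)$ of square matrices of equal size. A subspace is \emph{invariant} if it is invariant under every $F_i$. A tuple is \emph{irreducible} if it has no nontrivial complex invariant subspace.

\section{Problem formulation and motivations}\label{sec:problem}

The systems under study are of the form
\begin{equation}\label{eq:syst}
\dot x(t)=A_{\sigma_k}x(t)+B_{\sigma_k}u(t),\qquad u(t)=K_{\sigma_k}x(t_k),\qquad t\in(t_k,t_{k+1}],
\end{equation}
where $x\in\R^n$, $\sigma_k\in\{1,\ldots,N\}$ and $0=t_0<t_1<\cdots$ with $t_k\to\infty$. After removal of redundant inputs, $B_i\in\R^{n\times m_i}$ has full column rank. Modes without input ($m_i=0$) are allowed, and $m:=\sum_im_i\ge1$. A \emph{causal rule} selects $\sigma_k$ from the sampling instants and measurements available at $t_k$.

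We say that the gains $K=(K_1,\ldots,K_N)$ and a causal rule \emph{achieve the exponent} $\alpha\in\R$ if there exist $c,\bar T>0$ such that $|x(t)|\le ce^{\alpha t}|x(0)|$ for all $t\ge0$, all $x(0)$ and all sequences with $t_{k+1}-t_k\le\bar T$. Every dwell-time range $[T_{min},T_{max}]\subset(0,\bar T]$ is then covered. Let $\alpha^*$ be the infimum of the achievable exponents.

The min-jumping rule associated with matrices $P_1,\ldots,P_M\succ0$ and mode labels $i_1,\ldots,i_M$ is
\begin{equation}\label{eq:rule}
\sigma_k=i_l,\qquad l\in\argmin_{1\le j\le M}x(t_k)^TP_jx(t_k).
\end{equation}
Several matrices may carry the same label, so $M$ may exceed $N$ while the number of gains remains $N$. With $\Psi_i(\theta):=e^{A_i\theta}+\int_0^\theta e^{A_i\tau}d\tau\,B_iK_i$, the corresponding Lyapunov-Metzler conditions are
\begin{equation}\label{eq:LM}
\Psi_{i_l}(\theta)^T\Big(\sum_{j=1}^M\pi_{jl}(\theta)P_j\Big)\Psi_{i_l}(\theta)\preceq e^{2\alpha\theta}P_l,\qquad l=1,\ldots,M,\quad\theta\in(0,\bar T],
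\end{equation}
where $\Pi(\theta)=[\pi_{jl}(\theta)]$ is nonnegative with unit column sums. Let $\aLM$ be the infimum of the $\alpha$ for which \eqref{eq:LM} holds for some $K$, $M$, $P_l\succ0$, $i_l$, $\Pi(\cdot)$ and $\bar T>0$.

\begin{problem}
For the system \eqref{eq:syst},
\begin{enumerate}[(a)]
\item decide from the matrices $A_i,B_i$ whether every exponent is achievable,
\item identify what limits $\alpha^*$ and $\aLM$ when this is not so, and
\item find how many gains are needed to achieve every exponent.
\end{enumerate}
\end{problem}

Two obstructions can be anticipated. The inputs may fail to reach some states, which is a lack of controllability. Moreover, the gains have only $m$ rows in total, so they may fail to see some states. To measure the second effect, we associate with each tuple $L$ of complex $d\times d$ matrices the linear equations
\begin{equation}\label{eq:hautus}
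A_iX+B_iU_i=XL_i,\qquad i=1,\ldots,N,
\end{equation}
in the unknowns $X\in\C^{n\times d}$ and $U_i\in\C^{m_i\times d}$. Let $\nu(L)$ be the dimension of their solution space, and define
\begin{equation}\label{eq:mu}
\mu:=\sup_{d\ge1,\ L}\ \frac{\nu(L)}{d}.
\end{equation}
Since $X$ determines the $U_i$, we have $\mu\le n$. For $N=d=1$, the inequality $\nu(L)\le m$ is the usual Hautus condition.

\section{Results for systems with continuous measurements}\label{sec:cont}

This section deals with the closed loop $\dot x=F_\sigma(K)x$, where $F_i(K):=A_i+B_iK_i$. We construct the fixed part, show that it is the only obstruction to fast decay, and then turn this into a test.

\subsection{Preliminaries}

A \emph{schedule} $s$ is a finite list of modes $j_1,\ldots,j_p$ with durations $\tau_1,\ldots,\tau_p\ge0$. Its length is $|s|:=\sum_a\tau_a$, and its transition matrix for a real tuple $F$ is $\Phi_F(s):=e^{F_{j_p}\tau_p}\cdots e^{F_{j_1}\tau_1}$. The best exponent under periodic switching is
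\[
\ap(F):=\inf_{|s|>0}\frac{\log\rho(\Phi_F(s))}{|s|}.
\]
The best exponent under state-dependent switching, $\af(F)$, is the infimum of the $\alpha$ with the following property: there is $c>0$ such that, for every $x$ and every $t\ge0$, some schedule of length $t$ satisfies $|\Phi_F(s)x|\le ce^{\alpha t}|x|$. On the zero space, both exponents are $-\infty$.

\begin{proposition}\label{prop:basic}
For real tuples on a nonzero space, the following statements hold.
\begin{enumerate}[(a)]
\item $-\max_i\|F_i\|\le\af(F)\le\ap(F)$.
\item $\af(F)<\alpha$ if and only if there are $t>0$ and a finite set $\mathcal S$ of schedules of length $t$ such that $\min_{s\in\mathcal S}|\Phi_F(s)x|<e^{\alpha t}|x|$ for all $x\ne0$.
\item Both exponents are upper semicontinuous in $F$. Neither increases on passing to a real invariant subspace or to the quotient by one.
\end{enumerate}
\end{proposition}
\begin{proof}
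Statement (a) follows from Gr\"onwall's inequality and Gelfand's formula. For necessity in (b), take $t$ large and use the compactness of the unit sphere. For sufficiency, compactness gives a uniform margin, and one concatenates schedules from $\mathcal S$. The condition in (b) is open in $F$, and $\ap$ is an infimum of continuous functions, so both exponents are upper semicontinuous. The last claim follows from the definitions.
\end{proof}

Let $R_i$ be the controllable subspace of $(A_i,B_i)$, and let $\chi_i$ be the characteristic polynomial of the map induced by $A_i$ on $\R^n/R_i$. Let $R$ be the smallest subspace that contains every $\im B_i$ and is invariant under every $A_i$, and let $Q$ be the tuple induced on $\R^n/R$. These objects are unchanged when the $A_i$ are replaced by the $F_i(K)$. The system is \emph{controllable} if $R=\R^n$; see \cite{SGL,XW03}.

Define the \emph{hidden subspace} $W(K)$ as the largest $F(K)$-invariant subspace contained in $R\cap\bigcap_i\ker\chi_i(F_i(K))$. Equivalently, with $F=F(K)$,
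\begin{equation}\label{eq:W}
W(K)=\{x\in R:\ \chi_i(F_i)F_{j_p}\cdots F_{j_1}x=0\ \text{ for all }i,j_1,\ldots,j_p,\ 0\le p<n\}.
\end{equation}
We also allow complex gains, and keep the same symbols for the complexified subspaces. A property holds for \emph{generic} $K$ if it holds outside a proper algebraic subset of the complex gain space $\C^{mn}$. The complement of such a subset is connected, and its real points are dense among the real gains. Exponents are evaluated only at real gains.

By \eqref{eq:W}, the dimension of $W(K)$ is minimal for generic $K$. By pole placement, generic $K$ also satisfy
\begin{equation}\label{eq:gen}
\spec\big(F_i(K)|_{R_i}\big)\cap\spec A_i=\emptyset,\qquad i=1,\ldots,N.
\end{equation}
The matrix $\chi_i(F_i(K))$ always takes its values in $R_i$, and under \eqref{eq:gen} it is invertible on $R_i$. Hence, for generic $K$ and every invariant subspace $S\subset R$,
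\begin{equation}\label{eq:meet}
S\subset W(K)\quad\Longleftrightarrow\quad S\cap R_i=\{0\}\ \text{ for all }i.
\end{equation}

We call the system \emph{exceptional} if exactly one mode $i$ has an input and every other $A_j$ acts on $R$ as a multiple of the identity. In that case $R=R_i$, and $W(K)=\{0\}$ for generic $K$.

\begin{proposition}\label{prop:irr}
If the system is not exceptional, then for generic $K$ the tuple induced by $F(K)$ on $R/W(K)$ is irreducible.
\end{proposition}
\begin{proof}
By \eqref{eq:meet}, an invariant subspace of $R$ that is not contained in $W(K)$ contains an eigenvector $v\in R_i$ of some $F_i(K)$. By \eqref{eq:gen}, its eigenvalue $\lambda$ is not in $\spec A_i$. Thus $e:=K_iv$ is nonzero and
\[
v=v(\lambda,e):=(\lambda I-A_i)^{-1}B_ie.
\]
It suffices to fix $i$ with $m_i\ge1$ and to show that, for generic $K$, every such eigenvector generates $R$ as an invariant subspace.

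Consider
\[
\mathcal V:=\{(K,\lambda,[e]):\ \lambda\notin\spec A_i,\ [e]\in\mathbb P^{m_i-1},\ K_iv(\lambda,e)=e\}.
\]
This is an affine bundle over $(\C\setminus\spec A_i)\times\mathbb P^{m_i-1}$ whose fibers have codimension $m_i$ in $\C^{mn}$. It is therefore an irreducible variety of dimension $mn$. The points where $v$ does not generate $R$ form a closed algebraic subset. If this subset is proper, its dimension is less than $mn$, and its projection misses generic $K$. So we only need one point of $\mathcal V$ where $v$ generates $R$.

Choose a point where the invariant subspace $S\subset R$ generated by $v$ has the largest possible dimension $r$.

\textbf{Case $r\ge2$.} We argue as in Heymann's lemma \cite{Heymann}. There is a basis $x_1=v,x_2,\ldots,x_r$ of $S$ in which each vector after the first is the image of an earlier one under some $F_j(K)$. Fix any $j$ and any $e'\in\C^{m_j}$. Add to $K_j$ a matrix that vanishes on $x_1,\ldots,x_{r-1}$ and maps $x_r$ to $e'$. The new point is still in $\mathcal V$. The subspace now generated by $v$ contains $x_1,\ldots,x_r$ and $F_j(K)x_r+B_je'$. By maximality, $B_je'\in S$. Thus $S$ contains every $\im B_j$, and $S=R$.

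\textbf{Case $r=1$.} For $j\ne i$, the gain $K_j$ is unconstrained in $\mathcal V$. Hence every $v(\lambda,e)$ is an eigenvector of $A_j$, and $\im B_j\subset\spn v(\lambda,e)$. The corresponding eigenvalue of $A_j$ is continuous on a connected set and takes finitely many values, so it is constant. The vectors $v(\lambda,e)$ span $R_i$. Therefore $A_j$ is scalar on $R_i$, and $R=R_i$. If $\dim R\ge2$, these vectors are not collinear, so $B_j=0$ for all $j\ne i$ and the system is exceptional. Thus $\dim R=1$ and $S=R$.
\end{proof}

The subspace $W(K)$ moves with $K$. The next result shows that the composition factors of the dynamics on it do not.

\begin{proposition}\label{prop:trace}
For all $j_1,\ldots,j_p$, the function $\varphi(K):=\tr\big(F_{j_p}(K)\cdots F_{j_1}(K)|_{W(K)}\big)$ is constant on the set of gains that satisfy \eqref{eq:gen} and minimize $\dim W(K)$.
\end{proposition}
\begin{proof}
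On this generic set, $W(K)$ is the kernel of a polynomial matrix of constant rank, so $\varphi$ is holomorphic. Fix $K$ in the set, a mode $i$, a vector $b=B_ie\ne0$ and a row $f$ with $fb=1$. Replace $K_i$ by $K_i+\omega ef$, $\omega\in\C$, so that $F_i$ becomes $F_i+\omega bf$. The new gain is in the set for all but finitely many $\omega$. Denote its hidden subspace by $W_\omega$.

For large $|\omega|$, the matrix $F_i+\omega bf$ has an eigenvalue $\lambda$ with $\lambda/\omega\to1$. A corresponding left eigenvector is
\[
y=f(I-F_i/\lambda)^{-1}=f+O(1/|\omega|).
\]
For $x\in W_\omega$ we have $0=y\chi_i(F_i+\omega bf)x=\chi_i(\lambda)yx$, so $yx=0$. It follows that $|\omega fx|\le c|x|$ on $W_\omega$, with $c$ independent of $\omega$. The restrictions to $W_\omega$ of all the closed-loop matrices are thus bounded for large $|\omega|$. They are also bounded for bounded $\omega$.

Along this line, $\varphi$ therefore extends to a bounded entire function, and is constant. The directions $ef$ span all variations of $K_i$. Hence $d\varphi=0$, and connectedness concludes the proof.
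\end{proof}

In characteristic zero, the traces of all products determine the composition factors of a tuple \cite[\S7]{Lam}. The complex composition factors of $F(K)|_{W(K)}$ are therefore the same for all generic $K$, and the real ones are the same for all real generic $K$. We define the \emph{fixed part} $\Lambda$ as the direct sum of the real composition factors of
\[
F(K)|_{W(K)}\oplus Q,\qquad K\text{ real and generic}.
\]
Spectral radii depend only on diagonal blocks, so $\ap(F(K)|_{W(K)}\oplus Q)=\ap(\Lambda)$.

Two further results are needed to handle the irreducible part.

\begin{proposition}\label{prop:lie}
Let $A$ be a real irreducible tuple on $\R^n$ and let $b\in\R^n\setminus\{0\}$. For a dense set of real rows $f$, the Lie algebra generated by $A_1+bf,A_2,\ldots,A_N$ contains $\mathfrak{sl}_n(\R)$.
\end{proposition}
\begin{proof}
Assume $n\ge2$. The conclusion says that the iterated brackets span a space of dimension $n^2-1$. This is a Zariski open condition on $f$, so it suffices to verify it for one $f$, and we may work over $\C$. Irreducibility is also Zariski open, by Burnside's theorem.

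Take $f=\omega f_0$ with $f_0b=1$. The tuple is irreducible for $\omega=0$, hence for all but finitely many $\omega$. The characteristic polynomial of $A_1+bf$ is $p_0-\omega p_1$, with $p_1$ monic of degree $n-1$. As $\omega\to\infty$, one eigenvalue $\lambda$ tends to infinity and the others remain bounded. Fix a large $\omega$ and a basis in which $A_1+bf=\diag(\lambda,D)$.

The operator $[A_1+bf,\cdot\,]$ has disjoint spectra on the upper right, lower left and block-diagonal matrices. The generated Lie algebra $\mathfrak g$ therefore contains these three parts of each of its elements. Let $Y\subset\C^{n-1}$ be the space of lower left blocks of elements of $\mathfrak g$. If $\diag(a,E)\in\mathfrak g$, taking brackets gives $(E-aI)Y\subset Y$. Hence $\C\oplus Y$ is $\mathfrak g$-invariant, and $Y=\C^{n-1}$. By transposition, $\mathfrak g$ also contains all upper right blocks. These two families generate $\mathfrak{sl}_n$.
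\end{proof}

\begin{proposition}\label{prop:equal}
Let $F$ be a real tuple on $\R^n$ whose Lie algebra contains $\mathfrak{sl}_n(\R)$, and let $1\le r<n$. Assume that some transition matrix $g=\Phi_F(s_0)$ satisfies
\begin{equation}\label{eq:nocone}
\rho(\wedge^jg)\notin\spec(\wedge^jg),\qquad j=1,\ldots,r.
\end{equation}
Then $\ap(F)\le\beta/(r+1)$, where $\beta$ is the sum of the $r+1$ largest real parts of the eigenvalues of $F_1$.
\end{proposition}
\begin{proof}
\textbf{Step 1.} We claim that for $j\le r$ and $\xi,\eta\in\wedge^j\R^n$ with $\eta^T\xi=1$, some schedule $s'$ satisfies
\begin{equation}\label{eq:zero}
\eta^T\big(\wedge^j\Phi_F(s')\big)\xi=0.
\end{equation}
Otherwise this quantity is positive for all $s'$, because the durations can be shrunk continuously to zero. The closed convex cone $\mathcal C$ generated by the vectors $(\wedge^j\Phi_F(s'))\xi$ is then nonzero, lies in a half-space, and is invariant under every $\wedge^j\Phi_F(s)$.

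The subspaces $\mathcal C\cap(-\mathcal C)$ and $\spn\mathcal C$ are invariant as well. By differentiation, they are invariant under $\mathfrak{sl}_n(\R)$, which acts irreducibly on $\wedge^j\R^n$. So $\mathcal C$ is pointed and has nonempty interior. A matrix that preserves such a cone has its spectral radius as an eigenvalue \cite[Ch.~1]{BP}. This contradicts \eqref{eq:nocone}.

\textbf{Step 2.} For $|s|>0$, let $a_1(s)\ge\cdots\ge a_n(s)$ be the numbers $|s|^{-1}\log|\lambda|$, where $\lambda$ ranges over the eigenvalues of $\Phi_F(s)$. Put
\[
\beta_j(s):=a_1(s)+\cdots+a_j(s)=\frac{\log\rho(\wedge^j\Phi_F(s))}{|s|},\qquad J(s):=\sum_{j=1}^r\beta_j(s).
\]
Fix $\eps>0$. The set $\mathcal S:=\{s:\beta_{r+1}(s)<\beta+\eps\}$ contains the schedules that use only mode 1. The function $J$ is bounded below, since $a_n(s)\ge-\max_i\|F_i\|$. Choose $s\in\mathcal S$ with $J(s)<\inf_{\mathcal S}J+\eps$.

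Suppose that $\delta:=a_j(s)-a_{j+1}(s)>0$ for some $j\le r$. Then $\wedge^j\Phi_F(s)$ has a simple real dominant eigenvalue $z$, and
\[
\big(\wedge^j\Phi_F(s)\big)^p=z^p\xi\eta^T+E_p,\qquad\eta^T\xi=1,\qquad\|E_p\|\le|z|^pe^{-p\delta|s|+o(p)}.
\]
Take $s'$ as in \eqref{eq:zero}. Let $s_p$ consist of $p$ copies of $s$, then $s'$, then $p$ more copies of $s$. The term in $z^{2p}$ vanishes from $\wedge^j\Phi_F(s_p)$, so
\[
\limsup_{p\to\infty}\beta_j(s_p)\le\beta_j(s)-\delta/2.
\]
For every other index $j'$, Gelfand's formula gives $\limsup_p\beta_{j'}(s_p)\le\beta_{j'}(s)$. Hence $s_p\in\mathcal S$ for large $p$, and $\inf_{\mathcal S}J\le J(s)-\delta/2$. This forces $\delta\le2\eps$.

The first $r$ gaps of $s$ are thus at most $2\eps$, and $a_1(s)\le(\beta+\eps)/(r+1)+2r\eps$. Letting $\eps\to0$ proves the result.
\end{proof}

\subsection{Main results}

The following theorem plays the role of pole placement. The constant $C$ in it does not depend on the requested rate, which will allow time to be shared with the fixed part at no asymptotic cost.

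\begin{theorem}\label{th:rankone}
Let $A$ be a real irreducible tuple on $\R^n$ and let $b\in\R^n\setminus\{0\}$. There exists $C\ge0$ such that, for every $\gamma>0$, there is a real row $f$ for which $F=(A_1+bf,A_2,\ldots,A_N)$ satisfies
\begin{equation}\label{eq:two}
\ap(F)<-\gamma\qquad\text{and}\qquad\sup_se^{-C|s|}\|\Phi_F(s)\|<\infty.
\end{equation}
\end{theorem}
\begin{proof}
\textbf{Step 1: a high-gain family with bounded growth.} Let $b_a:=A_1^{a-1}b$, $V_a:=\spn(b_1,\ldots,b_a)$ and $V_0:=\{0\}$. Let $l$ be the first index such that $V_l$ fails to be invariant under some $A_j$ with $j\ne1$. Then $\dim V_l=l<n$. If there is no such index, then $V_n$ is invariant under all the modes, so $V_n=\R^n$, and we set $l=n$.

Take a row $h$ with $hV_{l-1}=\{0\}$ and $hb_l=1$. Put $z_a:=hA_1^{l-a}x$ for $1\le a\le l$, and let $y=[x]$ be the class of $x$ in $\R^n/V_l$. The form $z_a$ vanishes on $V_{a-1}$ and equals $1$ at $b_a$. So $(z,y)$ is a system of coordinates, in which
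\[
V_a=\{y=0,\ z_{a+1}=\cdots=z_l=0\}.
\]
Since $A_1V_{l-1}\subset V_l$, the system $\dot x=A_1x+bu$ reads
\[
\dot z_1=hA_1^lx+u,\qquad\dot z_a=z_{a-1}\quad(2\le a\le l),\qquad\dot y=D_1y+D_2z_l
\]
for some $D_1,D_2$. For $\Omega\ge1$, set $\zeta_a:=\Omega^{a-l}z_a$ and choose $u=f_\Omega x$ so that
\begin{equation}\label{eq:fast}
\dot\zeta=\Omega H\zeta,\qquad\dot y=D_1y+D_2\zeta_l,
\end{equation}
where $H$ is the companion matrix with characteristic polynomial $(\lambda+1)^l$.

Assign the index $l$ to the components of $y$. For $j\ne1$, the scaling multiplies the entry of $A_j$ in a row of index $a$ and a column of index $a'$ by $\Omega^{a-a'}$. The entries with $a>a'$ are zero, because $V_{a'}$ is $A_j$-invariant. Hence the $A_j$, $j\ne1$, are bounded in the coordinates $(\zeta,y)$, uniformly in $\Omega$.

Take $P\succ0$ with $H^TP+PH\prec0$. In the norm $(\zeta^TP\zeta+|y|^2)^{1/2}$, the logarithmic norms of all the closed-loop modes are at most a constant $C_0\ge0$, which depends on $h$ but not on $\Omega$. If $l=n$, all eigenvalues of mode 1 equal $-\Omega$ and the proof is complete. We assume from now on that $r:=n-l\ge1$.

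\textbf{Step 2: choice of $h$.} There is $j\ne1$ with $q:=[A_jb_l]\ne0$. Fix an admissible row $h_0$, a linear map $E:\R^n/V_l\to\ker h_0$ with $[Ey]=y$, and a linear form $\kappa$ with $\kappa q=1$. For $T>0$, define the admissible row
\[
hx:=h_0x+\frac3T\kappa[x].
\]
The vector with coordinates $(0,y)$ equals $Ey-(3/T)(\kappa y)b_l$ modulo the $A_j$-invariant subspace $V_{l-1}$. The block of $e^{A_jT}$ that maps $y$ to $y$ is therefore
\[
G_Ty=[e^{A_jT}Ey]-\frac3T(\kappa y)[e^{A_jT}b_l]=\big(I-3q\kappa+O(T)\big)y.
\]
It does not depend on $\Omega$. As $T\to0$, the eigenvalues of $\diag(0_l,G_T)$ tend to $-2$ (once), $1$ ($r-1$ times) and $0$ ($l$ times). For this limiting spectrum, each exterior power of order $1,\ldots,r$ has spectral radius $2$ and eigenvalues in $\{-2,1,0\}$. Condition \eqref{eq:nocone} is an open condition on the characteristic polynomial. We can thus fix $T$ so that it holds for $\diag(0_l,G_T)$. This fixes $h$, $D_1$ and $C:=C_0+1$.

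\textbf{Step 3: conclusion.} By \eqref{eq:fast}, the flow of mode 1 over the time $\Omega^{-1/2}$ tends to $\diag(0_l,I_r)$ in the coordinates $(\zeta,y)$, while $e^{A_jT}$ remains bounded. The characteristic polynomial of
\[
g:=e^{(A_1+bf_\Omega)\Omega^{-1/2}}e^{A_jT}
\]
therefore tends to that of $\diag(0_l,G_T)$, and \eqref{eq:nocone} holds for large $\Omega$. The eigenvalues of mode 1 are $-\Omega$ and the $r$ eigenvalues of $D_1$. Hence $\beta=\tr D_1-\Omega$ for large $\Omega$. Fix $\Omega$ so large that, in addition, $\beta<-(r+1)\gamma$.

A sufficiently small perturbation of $f_\Omega$ preserves this inequality, condition \eqref{eq:nocone} and the bound $C$ on the logarithmic norms. By Proposition \ref{prop:lie}, it can be chosen so that the Lie algebra contains $\mathfrak{sl}_n(\R)$. Proposition \ref{prop:equal} gives $\ap(F)<-\gamma$, and the bound on the logarithmic norms gives the second part of \eqref{eq:two}.
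\end{proof}

We return to an arbitrary system $(A_i,B_i)$.

\begin{theorem}\label{th:rates}
The following statements hold.
\begin{enumerate}[(a)]
\item $\inf_K\ap(F(K))=\ap(\Lambda)$.
\item If the system is controllable, then $\inf_K\af(F(K))=\inf_{K\ \mathrm{generic}}\af\big(F(K)|_{W(K)}\big)$.
\item If $W(K)=\{0\}$ for some $K$, then $\inf_K\af(F(K))=\af(Q)$.
\item In all cases, $\inf_K\af(F(K))\ge\af(L)>-\infty$ for every real composition factor $L$ of $\Lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Proof of the lower bounds.} By upper semicontinuity, the infima on the left are unchanged when restricted to generic gains. For such gains, the block triangular form associated with $W(K)\subset R\subset\R^n$ gives the lower bound in (a). Proposition \ref{prop:basic} gives those in (b), (c) and (d).\\

\noindent\textbf{Proof of the upper bounds.} Fix a real generic $K^0$ and coordinates $x=(x_1,x_2,x_3)$ adapted to $W(K^0)\subset R\subset\R^n$. We add to $K^0$ a feedback of $x_2$ only. The closed loop remains block upper triangular, with diagonal tuples $L^0:=F(K^0)|_{W(K^0)}$, $G$ and $Q$. Of these, only $G$ changes.

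There is a constant $C\ge\max_i\{\|L_i^0\|,\|Q_i\|\}$ such that $G$ can be made to satisfy \eqref{eq:two} for any $\gamma$. In the exceptional case this follows from ordinary pole placement. Otherwise it follows from Proposition \ref{prop:irr} and Theorem \ref{th:rankone}, since a column of $B_i$ has a nonzero image in $R/W(K^0)$ by \eqref{eq:meet}.

Let $\alpha$ exceed $\ap(\Lambda)$ in case (a), $\af(L^0)$ in case (b) and $\af(Q)$ in case (c). Given $\eps>0$, choose $\gamma>0$ with $C+1-\gamma\eps\le\alpha$, and fix the corresponding gain $K$. Below, $c$ denotes constants that are independent of $t$ and of the initial state, which has norm one. A \emph{fast phase} lasts $\eps t$ and repeats a schedule for which $G$ has exponent less than $-\gamma$. Over any subinterval of length $\tau$ of this phase, the transition matrix of $G$ has norm at most $ce^{-\gamma\tau}$. We combine it with a \emph{slow phase} of length $t$.

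In case (a), choose the slow phase so that the transition matrix of $L^0\oplus Q$ has norm at most $ce^{\alpha t}$. Over both phases, the outer diagonal blocks have norm at most $ce^{(\alpha+C\eps)t}$. The middle block has norm at most $ce^{(C-\gamma\eps)t}\le ce^{\alpha t}$. The spectral radius is thus at most $ce^{(\alpha+C\eps)t}$.

In case (b), $x_3$ is absent. Run the fast phase first, which gives $|x_2|\le ce^{-\gamma\eps t}$ and $|x_1|\le ce^{C\eps t}$. Choose the slow phase for this value of $x_1$, according to the definition of $\af(L^0)$. By variation of constants, the final state satisfies
\[
|x_2|\le ce^{(C-\gamma\eps)t},\qquad|x_1|\le ce^{(\alpha+C\eps)t}+cte^{(C-\gamma\eps)t}.
\]

In case (c), $x_1$ is absent. Run first a slow phase chosen for $x_3$, which gives $|x_3|\le ce^{\alpha t}$ and $|x_2|\le c(1+t)e^{Ct}$. Throughout the fast phase that follows, $|x_3|\le ce^{(\alpha+C\eps)t}$. At its end,
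\[
|x_2|\le c(1+t)e^{(C-\gamma\eps)t}+ce^{(\alpha+C\eps)t}.
\]

In cases (b) and (c), the final state therefore has norm at most $ce^{(\alpha+C\eps)t}$. In each case, the relevant exponent of $F(K)$ is at most $(\alpha+C\eps)/(1+\eps)$. Since $C$ does not depend on $\eps$, we conclude by letting $\eps\to0$.
\end{proof}

\begin{theorem}\label{th:hautus}
The following statements are equivalent:
\begin{enumerate}[(a)]
\item $\inf_K\af(F(K))=-\infty$.
\item $\inf_K\ap(F(K))=-\infty$.
\item The system is controllable and $W(K)=\{0\}$ for some $K$.
\item The system is controllable and $\mu\le m$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Proof that (a), (b) and (c) are equivalent.} Statement (c) says that $\Lambda$ acts on the zero space. It implies (b) by Theorem \ref{th:rates}(a). Statement (b) implies (a), and (a) implies (c) by Theorem \ref{th:rates}(d).\\

\noindent\textbf{Proof that (c) implies (d).} For a tuple $L$ of size $d$, let $\mathcal X$ be the solution space of \eqref{eq:hautus}, and define
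\[
\mathcal T_K:\mathcal X\to\C^{m\times d},\qquad(X,U_1,\ldots,U_N)\mapsto(U_i-K_iX)_{i=1}^N.
\]
The kernel of $\mathcal T_K$ corresponds to the solutions of
\begin{equation}\label{eq:hom}
F_i(K)X=XL_i,\qquad i=1,\ldots,N.
\end{equation}
Suppose that $\nu(L)>md$. Then \eqref{eq:hom} has a solution $X\ne0$ for every $K$. The subspace $\im X$ is invariant, and the eigenvalues of $F_i(K)$ on it are eigenvalues of $L_i$. For generic $K$, none of these is an eigenvalue of $F_i(K)|_{R_i}$. So $\im X\cap R_i=\{0\}$ for all $i$, and $\im X\subset W(K)$ by \eqref{eq:meet}. This contradicts (c).\\

\noindent\textbf{Proof that (d) implies (c).} Suppose that $W(K)\ne\{0\}$ for all $K$. For generic $K$, a minimal nonzero complex invariant subspace of $W(K)$ carries one of the composition factors of $F(K)|_{W(K)}$. By Proposition \ref{prop:trace}, these form a fixed finite list of irreducible tuples. For each tuple $L$ in the list, the gains for which \eqref{eq:hom} has a nonzero solution form an algebraic set. The union of these sets is dense, so one of them is all of $\C^{mn}$. Fix the corresponding $L$.

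Choose $K$ at which $\mathcal T_K$ has maximal rank, and a nonzero $(X,U)\in\ker\mathcal T_K$. The kernel of $X$ is $L$-invariant, so $X$ has full column rank. For any $\Delta\in\C^{m\times n}$,
\[
\mathcal T_{K+\eps\Delta}(X,U)=-\eps\Delta X.
\]
If $\Delta X$ were not in $\im\mathcal T_K$, the rank would increase for small $\eps\ne0$. Since $\Delta X$ is an arbitrary element of $\C^{m\times d}$, the map $\mathcal T_K$ is onto. It also has a nonzero kernel. Hence $\nu(L)>md$, which contradicts (d).
\end{proof}

\subsection{Verification of the conditions and number of gains}

Statement (c) of Theorem \ref{th:hautus} can be checked by linear algebra. The subspaces $R$ and $W(K)$ are obtained in at most $n$ steps of the usual invariant subspace recursions. The minors of the linear system in \eqref{eq:W} have degree less than $2n^2$ in $K$. If (c) holds, the Schwartz-Zippel lemma shows that a gain with independent entries, uniform in $\{1,\ldots,4n^2\}$, satisfies $W(K)=\{0\}$ with probability at least $1/2$. If (c) fails for a controllable system, no gain does.

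Giving $g_i\ge1$ gains to mode $i$ amounts to listing the pair $(A_i,B_i)$ $g_i$ times.

\begin{corollary}\label{cor:count}
Assume that the system is controllable. With $g_i\ge1$ gains for mode $i$, the statements of Theorem \ref{th:hautus} hold if and only if
\begin{equation}\label{eq:count}
\sum_{i=1}^Ng_im_i\ge\mu,
\end{equation}
where $\mu$ is the index of the original system.
\end{corollary}
\begin{proof}
The enlarged system is controllable and has $m'=\sum_ig_im_i$ inputs. If a tuple $L$ is repeated over the copies of each mode, then the $U_i$ of these copies coincide in \eqref{eq:hautus}, because $B_i$ is injective. The solution space then has dimension $\nu(L)$. So the enlarged system fails the test when $\mu>m'$.

Conversely, suppose that it fails the test. The preceding proof gives an irreducible tuple $L'$ of some size $d$, whose solution space has dimension greater than $m'd$, and for which \eqref{eq:hom} has an injective solution for every gain. Taking equal gains for the copies of each mode shows that $L'$ is the repetition of a tuple $L$. Thus $\nu(L)>m'd$ and $\mu>m'$.
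\end{proof}

Only the total number of rows of the gains matters, and not the modes to which they are assigned. The next bound often settles the test by inspection.

\begin{corollary}\label{cor:cyclic}
For every $i$, we have $\mu\le\max_{\lambda\in\C}\dim\ker[A_i-\lambda I\ \ B_i]$. In particular, a controllable system satisfies the statements of Theorem \ref{th:hautus} if some $A_i$ has only one-dimensional eigenspaces and some other mode has an input.
\end{corollary}
\begin{proof}
Since $X$ determines all the $U_j$, the number $\nu(L)$ is at most the dimension of the solution space of the $i$th equation in \eqref{eq:hautus}. Put $L_i$ in triangular form and solve this equation column by column. Each of the $d$ columns adds at most $\max_\lambda\dim\ker[A_i-\lambda I\ \ B_i]$ free parameters. Under the last assumption, this maximum is at most $m_i+1\le m$.
\end{proof}

\section{Results for sampled-data switched systems}\label{sec:sampled}

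\subsection{Preliminaries}

The next result relates \eqref{eq:syst} to the exponents of Section \ref{sec:cont}. Its part on $\af$ is a version with rates of the converse theorem of Lu and Zhang \cite{LZ}. The link between Lyapunov-Metzler conditions and periodic switching is due, in discrete time, to Fiacchini, Girard and Jungers \cite{FGJ}.

\begin{proposition}\label{prop:sample}
Fix a real gain $K$ and let $F=F(K)$.
\begin{enumerate}[(a)]
\item If $\alpha>\af(F)$, then some rule \eqref{eq:rule} achieves $\alpha$. If some causal rule achieves $\alpha$, then $\alpha\ge\af(F)$.
\item If $\alpha>\ap(F)$, then \eqref{eq:LM} is feasible with $\Pi$ affine in $\theta$. If \eqref{eq:LM} holds with any $\Pi(\cdot)$, then the rule \eqref{eq:rule} achieves $\alpha$, and $\alpha\ge\ap(F)$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use throughout that $\Psi_i(\theta)=I+\theta F_i+O(\theta^2)$.\\

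\noindent\textbf{Proof of (a).} Choose $\alpha'\in(\af(F),\alpha)$, and take $t$ and $\mathcal S$ from Proposition \ref{prop:basic}(b) for $\alpha'$. Let
\[
\mathcal L_iP:=F_i^TP+PF_i-2\alpha'P.
\]
Round the durations of $s\in\mathcal S$ to multiples of a small $\delta>0$. This gives a list of modes $i_1,\ldots,i_p$, each of duration $\delta$. Define $P_{p+1}:=I$ and $P_l:=(\mathrm{Id}-\delta\mathcal L_{i_l})^{-1}P_{l+1}$, that is,
\begin{equation}\label{eq:euler}
\mathcal L_{i_l}P_l+\delta^{-1}(P_{l+1}-P_l)=0,\qquad l=1,\ldots,p.
\end{equation}
For small $\delta$ we have $(\mathrm{Id}-\delta\mathcal L_i)^{-1}=\int_0^\infty e^{-\tau}e^{\tau\delta\mathcal L_i}d\tau$, so all the $P_l$ are positive definite. The recursion is an implicit Euler scheme, and $P_1\to e^{-2\alpha't}\Phi_F(s)^T\Phi_F(s)$ as $\delta\to0$.

Let $V(x)$ be the minimum of $x^TP_lx$ over all $s\in\mathcal S$ and $l\le p$. Fix $\delta$ so small that $V(x)\le|x|^2$ for all $x$. If $P_l$ attains the minimum at $x$, then $x^TP_{l+1}x\ge x^TP_lx$, also when $l=p$. By \eqref{eq:euler}, $x^T(\mathcal L_{i_l}P_l)x\le0$. Hence, for all sufficiently small $\theta$ and uniformly in $x$,
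\[
V(\Psi_{i_l}(\theta)x)\le\big(1+2\alpha'\theta+O(\theta^2)\big)x^TP_lx\le e^{2\alpha\theta}V(x).
\]
Growth between samples is uniformly bounded, so the rule \eqref{eq:rule} achieves $\alpha$.

Conversely, fix $t>0$ and sample with period $\theta=t/p$. As $p\to\infty$, uniformly in the list of modes,
\begin{equation}\label{eq:approx}
\Psi_{j_p}(\theta)\cdots\Psi_{j_1}(\theta)-e^{F_{j_p}\theta}\cdots e^{F_{j_1}\theta}=O(\theta).
\end{equation}
If $\alpha$ is achieved with constant $c$, then for every $x$ some schedule of length $t$ satisfies $|\Phi_F(s)x|\le(c+1)e^{\alpha t}|x|$. Thus $\af(F)\le\alpha$.\\

\noindent\textbf{Proof of (b).} For $\alpha'\in(\ap(F),\alpha)$, there is a single schedule with $\|\Phi_F(s)\|<e^{\alpha'|s|}$. The construction above then gives $P_1\prec I$, with $p\ge2$ for small $\delta$. Redefine $P_{p+1}:=P_1$, so that \eqref{eq:euler} holds with $\preceq$ in place of the equality. With indices taken modulo $p$, set
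\[
\pi_{ll}(\theta)=1-\theta/\delta,\qquad\pi_{l+1,l}(\theta)=\theta/\delta,
\]
and let the other entries be zero. The left-hand side of \eqref{eq:LM} is at most $(1+2\alpha'\theta+O(\theta^2))P_l$. So \eqref{eq:LM} holds for some $\bar T\in(0,\delta]$.

Now assume \eqref{eq:LM}. A minimum does not exceed a convex combination, so $V(x):=\min_lx^TP_lx$ satisfies $V(x(t_{k+1}))\le e^{2\alpha(t_{k+1}-t_k)}V(x(t_k))$ under \eqref{eq:rule}. This rule therefore achieves $\alpha$.

Moreover, for any matrix $X$ and any $l$, taking traces in \eqref{eq:LM} gives an index $j$ such that $X_+:=\Psi_{i_l}(\theta)X$ satisfies
\[
\tr(X_+^TP_jX_+)\le e^{2\alpha\theta}\tr(X^TP_lX).
\]
Iterate this $p$ times from $X=I$, with $\theta=t/p$. We obtain a product of norm at most $ce^{\alpha t}$, where $c$ depends only on the $P_l$. By \eqref{eq:approx}, some schedule of length $t$ has $\|\Phi_F(s)\|\le(c+1)e^{\alpha t}$. Letting $t\to\infty$ gives $\ap(F)\le\alpha$.
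\end{proof}

\subsection{Main results}

\begin{theorem}\label{th:main}
For the system \eqref{eq:syst}, with achievability defined as in Section \ref{sec:problem}, the following statements are equivalent:
\begin{enumerate}[(a)]
\item Every exponent is achieved by one gain per mode and some causal rule.
\item Every exponent is achieved by one gain per mode and a min-jumping rule \eqref{eq:rule} that satisfies \eqref{eq:LM} with $\Pi$ affine in $\theta$.
\item The system is controllable and $\mu\le m$.
\end{enumerate}
For a controllable system with $g_i\ge1$ gains for mode $i$, every exponent is achievable if and only if \eqref{eq:count} holds. Moreover, with one gain per mode,
\[
\begin{array}{ll}
\aLM=\ap(\Lambda)&\text{for every system},\\[1mm]
\alpha^*=\inf_{K\ \mathrm{generic}}\af\big(F(K)|_{W(K)}\big)\quad&\text{if the system is controllable},\\[1mm]
\alpha^*=\af(Q)&\text{if }W(K)=\{0\}\text{ for some }K.
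\end{array}
\]
\end{theorem}
\begin{proof}
Proposition \ref{prop:sample} gives $\alpha^*=\inf_K\af(F(K))$ and $\aLM=\inf_K\ap(F(K))$. It also shows that an affine $\Pi$ suffices for every $\alpha>\aLM$. The claims follow from Theorems \ref{th:rates} and \ref{th:hautus} and Corollary \ref{cor:count}.
\end{proof}

In particular, a controllable system admits an exponentially stabilizing design with one gain per mode if and only if, for some generic gain, its hidden dynamics can be exponentially stabilized by switching alone. When there is no hidden subspace, no control law has a smaller exponent than $\alpha^*$, since the input does not act on $\R^n/R$.

\section{Examples}\label{sec:ex}

Both examples have two modes, of which only the first has an input. The parameter $a>0$ is arbitrary.

\subsection{Example 1. One gain where averaging fails}

Let
\[
A_1=aI+\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\qquad B_1=\begin{bmatrix}0\\1\\0\end{bmatrix},\qquad A_2=aI+\begin{bmatrix}0&0&0\\1&0&0\\0&-1&0\end{bmatrix}.
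\]
For every gain and every $c\in[0,1]$, the row $[1-c\ \ 0\ \ c]$ is a left eigenvector of $cF_1+(1-c)A_2$ with eigenvalue $a$. So no convex combination of the modes can be stabilized. However, the system is controllable and $A_2$ has a single Jordan block. By Corollary \ref{cor:cyclic} and Theorem \ref{th:main}, one gain achieves any prescribed exponent.

This can be confirmed directly. Fix $T>0$ and take
\[
u=-x_3-2\Omega x_2-\Omega^2\big(x_1-2x_3/T^2\big).
\]
As $\Omega\to\infty$, the flow of mode 1 over the time $T$ tends to $x\mapsto e^{aT}(2x_3/T^2,0,x_3)$. Running mode 2 for the time $T$ then brings the third component to zero. The limiting transition matrix is nilpotent, so $\ap\to-\infty$.

\subsection{Example 2. A controllable system that needs $n/2$ gains}

Let $e_1,\ldots,e_p,v_1,\ldots,v_p$ be a basis of $\R^{2p}$, let $B_1=e_1$, and set
\[
(A_1-aI)e_j=e_{j+1}\quad(j<p),\qquad(A_2-aI)e_j=v_j\quad(j\le p),
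\]
with all other basis vectors mapped to zero. The system is controllable. For $L=(a,a)$, each $X=v_j$ solves \eqref{eq:hautus}, so $\mu\ge p$. Corollary \ref{cor:cyclic} with $i=2$ gives $\mu\le p$. Hence $p$ gains for mode 1 achieve any prescribed exponent.

With fewer than $p$ gains, some nonzero $x(0)\in\spn(v_1,\ldots,v_p)$ is annihilated by all of them. Then $x(t)=e^{at}x(0)$ for every rule and every sampling sequence. The same argument, with zero initial input, applies to the controller of \cite{Briat}, which has four transition-dependent gains and stores the previous input. For $p\ge5$, that co-design problem has no solution on any dwell-time range, although the system is controllable.

\section{Conclusion}

For switched linear systems without state jumps, and under continuous or sufficiently fast aperiodic measurements, controllability and the inequality $\sum_ig_im_i\ge\mu$ together characterize when a prescribed number of static gains achieves every decay rate. Min-jumping rules are enough to reach these rates. Lyapunov-Metzler conditions, with interval-dependent weights and enough Lyapunov matrices, are limited exactly by the fixed part.

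Several questions are not settled here. We give no bound on $\bar T$ or on the number of Lyapunov matrices. The general necessity statements concern memoryless gains that stay fixed as the sampling becomes faster, and do not cover gains tuned to one dwell-time range. Finally, for systems that are uncontrollable and also have a hidden subspace, $\aLM$ is determined, but $\alpha^*$ is only bounded: below by Theorem \ref{th:rates}(d), and above by $\ap(\Lambda)$.

\end{document}
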